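# On minimax filtering of processes with periodically correlated increments when the signal and the noise have different periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the filtering of a finite-horizon linear functional of a continuous time signal observed with an uncorrelated additive noise. Both processes have periodically correlated increments of the same order, but their periods may differ. The increments have unknown spectral densities and bounded mean energy per period, and the initial values are unrestricted. We obtain a variational formula for the minimax error and determine this error, up to constant factors, as an explicit sum with small divisors. One explicit causal filter is minimax up to such a factor whenever the error is finite. For first increments, all compactly supported weights of bounded variation and zero integral have a finite minimax error if and only if the ratio of the periods is badly approximable. Even then, some of them have an infinite worst-case error on every finite record. For first increments and an irrational ratio, we also find the exact asymptotics of the error for the seasonal harmonics.

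**Keywords**: Periodically Correlated Increments, Minimax-Robust Estimate, Incommensurate Periods, Small Divisors

**AMS 2010 subject classifications.** Primary: 60G35, 62M20; Secondary: 11J70, 60G12, 62C20, 93E11

## Introduction

This article concerns the separation of two uncorrelated continuous time processes, a signal $\xi(t)$ and a noise $\eta(t)$, each of which becomes periodically correlated after $d$ seasonal differencings. We take the period of the signal as the unit of time and denote the period of the noise by $\alpha>0$. The functional
$$A\xi=\int_0^L a(t)\xi(-t)\,dt,\qquad L<\infty,$$
is to be estimated from $\zeta(t)=\xi(t)+\eta(t)$, $t\le0$.

Periodically correlated processes go back to Gladyshev [7]. Luz and Moklyachuk studied interpolation [13] and prediction [14] of processes with periodically correlated increments, and filtering of sequences with several integer seasonal periods [12]. In [15] they treated the above filtering problem for $\alpha=1$. They observed that their method fails for a general finite-horizon functional, although it applies when the functional is a finite combination of increments [15, Remarks 2.1 and 2.2].

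A similar obstruction is known in discrete time. Pierce [19] showed that, for scalar homogeneously nonstationary series, a finite extraction error requires the signal and the noise to have distinct unit roots. Exact extraction formulas were given by Bell [1] and, for vector series, by McElroy and Trimbur [16]. These models have finitely many unit roots. Gardner [6] developed filtering with several cycle frequencies for known spectra, without unit roots.

We ask *which finite-horizon functionals can be filtered when the period of the noise differs from that of the signal*. To our knowledge, this question has not been considered. The unit roots now lie at the frequencies $k$ and $l/\alpha$, where $k,l\in\mathbb Z$. For irrational $\alpha$ they are distinct apart from zero, but they come arbitrarily close to one another.

We answer the question in the minimax setting, for increments with spectral densities and bounded mean energy, and with unrestricted initial values. Let $\|x\|$ be the distance from $x$ to the nearest integer. For $d=1$ the minimax error is comparable to
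$$\int_0^L|a(t)|^2dt+\sup_{0<\mu\le1/2}\ \frac1{\mu^2}\sum_{k:\,\|k\alpha\|\le\mu}|\hat a(k)|^2 .$$
Theorem 3.1 gives the corresponding result for all $d$ and $\alpha$. A finite record suffices, for $d=1$, only under the stronger condition $\sum_k|\hat a(k)|^2\|k\alpha\|^{-2}<\infty$. Simple weights fall between the two conditions. For example, $a(t)=(1-t)(1-3t)$ on $[0,1]$ has a finite minimax error exactly when $\alpha$ is badly approximable, and never has one on a finite record.

The closest earlier work lies outside filtering theory. Meisters [17] wrote the derivative of the Dirac measure as a sum of two differences of compactly supported distributions, when the ratio of the steps is irrational and not a Liouville number. Related equations occur in multichannel deconvolution, see Casey and Walnut [3]. We solve an equation of this kind in the norms dictated by the filtering problem, and compactly supported solutions no longer suffice. Our condition for finite records is the one studied by Petersen [18] in connection with Kesten's theorem [10] on bounded remainder intervals. Johnstone and Raimondo [8] found a Diophantine dependence of the minimax risk in a different problem, boxcar deconvolution in white noise.

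Three ideas in the proofs are borrowed. Power constraints commonly lead to uniform norms in robust filtering, see Kassam and Poor [9]. Our lower bound is in the spirit of the hardest one-dimensional subproblems of Donoho [5]. Our filter is a causal analogue of the paraproduct of Bony [2].

Section 1 describes the classes of processes. In Section 2 we derive the formula for the minimax error. Section 3 contains the explicit filter and the small-divisor criterion. In Section 4 the criterion is applied to particular functionals. The longer proofs are collected in the Appendix.

## 1. Processes with periodically correlated $d$th increments of bounded energy

Functions and processes are complex-valued, processes have zero mean, and the integer $d\ge1$ is fixed. Put $B_Tv(t)=v(t-T)$ and $\nabla_T=1-B_T$.

**Definition 1.1** (Gladyshev [7]). A mean-square continuous process $x$ is *periodically correlated* with period $T$ if $\mathsf E\,x(t)\overline{x(s)}$ is unchanged when $T$ is added to both $t$ and $s$.

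**Definition 1.2.** For $T,P>0$, the class $\mathcal D(T,P)$ consists of the mean-square continuous processes $\xi(t)$, $t\in\mathbb R$, such that $x=\nabla_T^d\xi$ is periodically correlated with period $T$, the $L_2[0,T)$-valued stationary sequence $\{x(\cdot+jT)\}_{j\in\mathbb Z}$ has a spectral density, and
$$\int_0^T\mathsf E|x(t)|^2dt\le P .$$

**Remark 1.1.** This is the trace constraint $\mathcal D_0^2$ of [15] for the step $\tau=1$, written as an inequality. The normalization of the density in [15] differs by a factor between $(2/\pi)^{2d}$ and $1$. We assume no minimality condition. Only the increments are constrained, so $\xi$ may contain an arbitrarily large random periodic component.

Let $L_2^+$ be the subspace of functions in $L_2(\mathbb R)$ that vanish for $t<0$. Write
$$\hat v(\nu)=\int v(t)e^{-2\pi i\nu t}dt,\qquad \langle v,\xi\rangle=\int v(t)\xi(-t)\,dt .$$
Then $A\xi=\langle a,\xi\rangle$ and $\langle\nabla_Tv,\xi\rangle=\langle v,\nabla_T\xi\rangle$. The variance of a process in $\mathcal D(T,P)$ grows at most polynomially, so the pairing is defined for exponentially decaying $v$.

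Denote by $|\cdot|_T$ the norm of $L_2[0,T)$ and by $\sigma$ the normalized Lebesgue measure on the unit circle. The Zak transform
$$Z_Tv(z)=\sum_{j\in\mathbb Z}v(\cdot+jT)z^j$$
maps $L_2(\mathbb R)$ unitarily onto $L_2(\sigma;L_2[0,T))$. It maps $L_2^+$ onto the Hardy space and turns $B_T$ into multiplication by $z$. The numbers $\hat v(\nu+l/T)$ are the Fourier integrals over $[0,T)$ of $e^{-2\pi i\nu u}Z_Tv(e^{-2\pi i\nu T})(u)$. Hence
$$|Z_Tv(e^{-2\pi i\nu T})|_T^2=\frac1T\sum_{l\in\mathbb Z}|\hat v(\nu+l/T)|^2\tag{1}$$
for almost all $\nu$, and for all $\nu$ if $v$ has compact support. Define
$$\|v\|_{T,\infty}=\operatorname*{ess\,sup}_{|z|=1}|Z_Tv(z)|_T,\qquad \|v\|_{T,1}=\int|Z_Tv|_T\,d\sigma .$$
By (1), both norms depend only on $|\hat v|$ and increase with it. Moreover, $\|v\|_{T,1}\le\|v\|_2\le\|v\|_{T,\infty}$, and the Cauchy–Schwarz inequality gives
$$\|v\|_{T,\infty}^2\le(1+\ell/T)\|v\|_2^2\quad\text{if }\operatorname{supp}v\subset[0,\ell].\tag{2}$$

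For $\xi\in\mathcal D(T,P)$, the spectral density provides a positive operator function $F$ such that
$$\mathsf E|\langle v,\nabla_T^d\xi\rangle|^2=\int (F\,Z_Tv,Z_Tv)\,d\sigma,\qquad\int\operatorname{Tr}F\,d\sigma\le P,\tag{3}$$
whenever $\sum_j|v(\cdot+jT)|_T<\infty$.

**Lemma 1.1.** *Let $y$ be a continuous function or a mean-square continuous process. The equation $\nabla_T^dw=y$ has a continuous solution. If $y$ vanishes on a compact interval or on a closed left half-line, then $w$ can be chosen to vanish there.*

*Proof.* Write $y=y_++y_-$ with continuous terms, where $y_+$ vanishes on a left half-line and $y_-$ on a right half-line. If $y$ vanishes on a compact interval, choose both half-lines to contain it. If $y$ vanishes on a left half-line, take $y_-=0$. Then
$$w=\Big(\sum_{j\ge0}B_T^j\Big)^dy_++\Big(-\sum_{j\ge1}B_T^{-j}\Big)^dy_-$$
is a locally finite sum with the required properties. ∎

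## 2. Minimax filtering based on observations with noise of another period

Fix $P,Q>0$ and $a\in L_2[0,L]$, extended by zero. A pair of uncorrelated processes $\xi\in\mathcal D(1,P)$, $\eta\in\mathcal D(\alpha,Q)$ is called *admissible*.

**Definition 2.1.** For an interval $I$, let $V_I(a)$ be the supremum, over admissible pairs, of the squared distance from $A\xi$ to the closed linear span of $\{\zeta(t):t\in I\}$. Put $V(a)=V_{(-\infty,0]}(a)$.

In this definition the estimate may depend on the covariances of the pair. We shall see that one estimate achieves $V(a)$ for all pairs, so that $V(a)$ is also the minimax error. The estimate has the form
$$\widehat A_h\xi=\operatorname*{l.i.m.}_{\varepsilon\downarrow0}\int_0^\infty e^{-\varepsilon t}h(t)\zeta(-t)\,dt,\qquad h\in L_2^+.\tag{4}$$

**Lemma 2.1.** *Let $\xi\in\mathcal D(T,P)$, $b\in L_2^+$ and $\|b\|_{T,\infty}<\infty$. Then $\langle e^{-\varepsilon t}\nabla_T^db,\xi\rangle$ converges in mean square as $\varepsilon\downarrow0$, and the limit has variance at most $P\|b\|_{T,\infty}^2$.*

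*Proof.* Given in the Appendix.

The lower bounds come from pulse trains whose pulses cannot be distinguished on the interval of observation.

**Lemma 2.2.** *Let continuous functions $W_1,W_2$ on $\mathbb R$ coincide on $I$, and let $\nabla_1^dW_1$ and $\nabla_\alpha^dW_2$ have compact support. If $n_1>\|\nabla_1^dW_1\|_{1,1}$ and $n_2>\|\nabla_\alpha^dW_2\|_{\alpha,1}$, then*
$$V_I(a)\ge\frac{|\langle a,W_1\rangle|^2}{n_1^2/P+n_2^2/Q}.$$

*Proof.* Put $v=\nabla_1^dW_1$. Add a positive constant to $|Z_1v|_1$ to obtain a function $\omega$ with $\int\omega\,d\sigma=n_1$. Let $\{Y_j\}$ be a scalar stationary sequence with spectral measure $P(n_1\omega)^{-1}d\sigma$, with $Y_j$ corresponding to $z^j$. The process
$$x(t)=\sum_jY_j\,v(t+j)$$
is mean-square continuous and periodically correlated with period $1$. The sequence it generates is a finite moving average of $\{Y_j\}$ and therefore has a spectral density. Also
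$$\int_0^1\mathsf E|x(t)|^2dt=\int\frac{P|Z_1v|_1^2}{n_1\omega}\,d\sigma\le P.$$

Let $\gamma_1$ be the random variable corresponding to the function $n_1\omega/P$. Then $\mathsf EY_j\bar\gamma_1=\delta_{j0}$ and $\mathsf E|\gamma_1|^2=n_1^2/P$, so $\mathsf Ex(t)\bar\gamma_1=v(t)$. By Lemma 1.1, choose $\xi^\circ$ with $\nabla_1^d\xi^\circ=x$. The continuous function $w(t)=W_1(t)-\mathsf E\xi^\circ(t)\bar\gamma_1$ satisfies $\nabla_1^dw=0$. Hence
$$\xi=\xi^\circ+w\gamma_1/\mathsf E|\gamma_1|^2\in\mathcal D(1,P),\qquad \mathsf E\xi(t)\bar\gamma_1=W_1(t).$$

Construct $\eta\in\mathcal D(\alpha,Q)$ and $\gamma_2$ from $W_2$ in the same way, independently of $(\xi,\gamma_1)$. The variable $\gamma=\gamma_1-\gamma_2$ is orthogonal to $\zeta(t)$ for $t\in I$. Its variance is $n_1^2/P+n_2^2/Q$, and $\mathsf E(A\xi)\bar\gamma=\langle a,W_1\rangle$. The Cauchy–Schwarz inequality completes the proof. ∎

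**Theorem 2.1.** *For every $\alpha>0$ and $a\in L_2[0,L]$,*
$$V(a)=\min\Big\{P\|b\|_{1,\infty}^2+Q\|c\|_{\alpha,\infty}^2:\ b,c\in L_2^+,\ a=\nabla_1^db+\nabla_\alpha^dc\Big\},\tag{5}$$
*where $\min\emptyset=\infty$. For any representation of finite cost, estimate (4) with $h=\nabla_\alpha^dc$ exists for every admissible pair, and its mean square error does not exceed that cost. In particular, if $V(a)<\infty$, a minimizer gives a minimax estimate.*

*Proof.* Given in the Appendix.

## 3. Filtering based on a dyadic decomposition

Let $\Pi(x)$ be the polynomial proportional to $\int_0^xt^d(1-t)^ddt$ with $\Pi(1)=1$. For $n\ge0$ put
$$M_n(z)=2^{-n}\sum_{j=0}^{2^n-1}z^j,\qquad\phi_n(z)=\Pi(M_n(z)),$$
and define
$$\mathsf H(z_1,z_2)=\sum_{n=0}^\infty\phi_{n+1}(z_1)\big(\phi_n(z_2)-\phi_{n+1}(z_2)\big).\tag{6}$$
The function $\mathsf H$ depends only on $d$. The Appendix shows that the series converges boundedly for $|z_1|=|z_2|=1$. Hence $\mathsf H(B_1,B_\alpha)$ is a bounded Fourier multiplier that preserves $L_2^+$.

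The arithmetic of $\alpha$ enters through the sets $K(\mu)=\{k\in\mathbb Z:\|k\alpha\|\le\mu\}$ and the quantity
$$R_\alpha(a)=\sup_{0<\mu\le1/2}\ \sum_{j=0}^{d-1}\mu^{2j-2d}\sum_{k\in K(\mu)}|\hat a^{(j)}(k)|^2.\tag{7}$$

The next theorem is the main result of the article.

**Theorem 3.1.** *For every $\alpha>0$ and $a\in L_2[0,L]$,*
$$V(a)\asymp V_{\mathbb R}(a)\asymp\|a\|_2^2+R_\alpha(a),\tag{8}$$
*infinite values included. If $R_\alpha(a)<\infty$, then estimate (4) with $h=\mathsf H(B_1,B_\alpha)a$ has mean square error at most $CV(a)$ for every admissible pair. All constants depend only on $d,L,P,Q$ and an upper bound for $\alpha+1/\alpha$.*

*Proof.* Given in the Appendix.

Thus observing the whole future improves the worst-case error by at most a constant factor. Since $0\in K(\mu)$, a finite error always requires
$$\int t^ja(t)\,dt=0,\qquad0\le j<d.\tag{9}$$

**Corollary 3.1.** *Let $\alpha=p/q$ in lowest terms. Then $V(a)<\infty$ if and only if $a=\nabla_{1/q}^da_0$ for a compactly supported $a_0\in L_2^+$. For $\alpha=1$, in this case, $V(a)=\frac{PQ}{P+Q}\|a_0\|_{1,\infty}^2$.*

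*Proof.* We have $\|k\alpha\|=0$ on $q\mathbb Z$ and $\|k\alpha\|\ge1/q$ elsewhere. The sums $\sum_k|\hat a^{(j)}(k)|^2$ are finite by (1) and (2). So $R_\alpha(a)<\infty$ exactly when $\hat a$ vanishes to order at least $d$ on $q\mathbb Z$. This means that the polynomial $Z_{1/q}a$ is divisible by $(1-z)^d$. For $\alpha=1$, the constraint in (5) becomes $b+c=a_0$, and the triangle inequality shows that $b=Qa_0/(P+Q)$ is optimal. ∎

For equal periods, therefore, the combinations of increments described in [15, Remark 2.2], with step $\tau=1$, are the only finite-horizon functionals with a finite minimax error.

**Corollary 3.2.** *Let the noise be $\eta_1+\dots+\eta_r$, where $\eta_i\in\mathcal D(\alpha_i,Q_i)$ are uncorrelated with each other and with $\xi$. Then the minimax error is comparable to $\|a\|_2^2+\sum_iR_{\alpha_i}(a)$, with constants independent of $a\in L_2[0,L]$.*

*Proof.* For the lower bound, set all the noises but one equal to zero. For the upper bound, put $\mathsf H_i=\mathsf H(B_1,B_{\alpha_i})$. The proof of Theorem 3.1 gives $b_i,c_i$ with $(1-\mathsf H_i)a=\nabla_1^db_i$ and $\mathsf H_ia=\nabla_{\alpha_i}^dc_i$. For $h=\mathsf H_1\cdots\mathsf H_ra$ we have
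$$a-h=\nabla_1^d\sum_i\Big(\prod_{l<i}\mathsf H_l\Big)b_i,\qquad h=\nabla_{\alpha_i}^d\Big(\prod_{l\ne i}\mathsf H_l\Big)c_i\quad(1\le i\le r).$$
By (1), bounded multipliers are bounded in every norm $\|\cdot\|_{T,\infty}$. Apply Lemma 2.1 to each of the $r+1$ processes. ∎

## 4. Minimax filtering for particular classes of functionals

We use standard facts about continued fractions [4, 11]. A number $\alpha$ is *badly approximable* if $\inf_{k\ge1}k\|k\alpha\|>0$. Equivalently, it is irrational and has bounded partial quotients. Such numbers form a null set that contains all quadratic irrationals.

### 4.1 Weights of finite smoothness

For an integer $m\ge1$, let $\mathcal A_m$ consist of the compactly supported $a\in L_2^+$ that satisfy (9) and whose $m$th distributional derivative on $\mathbb R$ is a finite measure. We say that $a\in\mathcal A_m$ has *exact order* $m$ if this measure is a nonzero point mass at $0$ plus an integrable function. An example is the $d$th derivative of $t^{m+d-1}(1-t)^{m+d}$ on $[0,1]$.

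**Theorem 4.1.** *If*
$$\inf_{k\ge1}k^{m/d}\|k\alpha\|>0,\tag{10}$$
*then $V(a)<\infty$ for all $a\in\mathcal A_m$. If (10) fails, then $V(a)=\infty$ for every $a$ of exact order $m$.*

*Proof.* For $a\in\mathcal A_m$, the $m$th derivative of $t^ja(t)$ is a finite measure. Hence $|\hat a^{(j)}(k)|\le C|k|^{-m}$ for $k\ne0$ and $j<d$. The terms of (7) with $k=0$ vanish by (9). Let $\epsilon_0>0$ be the infimum in (10). Distinct points of $K(\mu)$ are at distance at least $(\epsilon_0/2\mu)^{d/m}$, and $0\in K(\mu)$. Therefore
$$\sum_{k\in K(\mu)\setminus\{0\}}|k|^{-2m}\le C\mu^{2d},$$
and $R_\alpha(a)<\infty$.

If $a$ has exact order $m$, then $k^m|\hat a(k)|$ has a positive limit by the Riemann–Lebesgue lemma. If also $R_\alpha(a)<\infty$, then $|\hat a(k)|^2\le R_\alpha(a)\|k\alpha\|^{2d}$ for all $k$. So $\liminf k^{m/d}\|k\alpha\|>0$. This forces $\alpha$ to be irrational and gives (10). ∎

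Condition (10) holds for no $\alpha$ if $m<d$, exactly for the badly approximable $\alpha$ if $m=d$, and for almost every $\alpha$ if $m>d$.

### 4.2 The seasonal effect of a part of the period

For $0<\beta<1$ let $a_\beta=\mathbf 1_{[0,\beta]}-\beta\mathbf 1_{[0,1]}$. The corresponding functional is the total over the last fraction $\beta$ of a period, less its proportional share of the total over the whole period.

**Theorem 4.2.** *Let $d=1$, and let $\alpha$ be irrational with convergents $p_n/q_n$. Then, with constants independent of $\beta$,*
$$1+V(a_\beta)\asymp1+\Lambda^2,\qquad\Lambda=\sup_{n\ge0}\frac{q_{n+1}}{q_n}\|q_n\beta\| .$$
*If $\alpha$ is badly approximable, then $V(a_\beta)$ is bounded in $\beta$. Otherwise $V(a_\beta)=\infty$ for almost every $\beta$.*

*Proof.* Given in the Appendix.

### 4.3 Observations on a finite interval

**Theorem 4.3.** *If $V_{[-N,0]}(a)<\infty$ for some $N<\infty$, then, with the convention $0/0=0$,*
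$$\sum_{k\in\mathbb Z}\frac{|\hat a(k)|^2}{\|k\alpha\|^{2d}}<\infty.\tag{11}$$
*Conversely, for $d=1$ condition (11) implies $V_{[-1-\alpha,0]}(a)<\infty$.*

*Proof.* Let $W_1=\sum_kw_ke^{2\pi ikt}$ be a trigonometric polynomial, so that $\nabla_1^dW_1=0$. Take a continuous $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-N,0]$ and supported in $[-N-1,1]$. By Lemma 1.1 there is a continuous $w$, vanishing on $[-N,0]$, with $\nabla_\alpha^dw=(1-\chi)\nabla_\alpha^dW_1$. For $W_2=W_1-w$ we have
$$\|\nabla_\alpha^dW_2\|_{\alpha,1}^2\le\|\chi\nabla_\alpha^dW_1\|_2^2\le(N+3)\sum_k|w_k|^2(2\pi\|k\alpha\|)^{2d}.$$
Lemma 2.2 gives $|\sum_kw_k\hat a(k)|^2\le C\sum_k|w_k|^2\|k\alpha\|^{2d}$ for all finite sequences $\{w_k\}$. This implies (11).

Let $d=1$ and assume (11). Choose $c\in L_2[0,1]$ with $(1-e^{-2\pi ik\alpha})\hat c(k)=\hat a(k)$ for all $k$. By (1), the polynomial $Z_1(a-\nabla_\alpha c)$ vanishes at $z=1$. Hence $a=\nabla_1b+\nabla_\alpha c$ with a compactly supported $b\in L_2^+$. The estimate $\langle\nabla_\alpha c,\zeta\rangle$ uses only the interval $[-1-\alpha,0]$, and its error is uniformly bounded by (2) and (3). ∎

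**Corollary 4.1.** *a) If $\alpha$ is badly approximable and $a$ has exact order $d$, then $V(a)<\infty$, while $V_{[-N,0]}(a)=\infty$ for every finite $N$.*

*b) For $d=1$ and irrational $\alpha$, the weight $a_\beta$ has a finite worst-case error on some finite record if and only if $\beta\in\mathbb Z+\alpha\mathbb Z$.*

*Proof.* In a), Theorem 4.1 gives $V(a)<\infty$. The terms of (11) do not tend to zero, because $k\|k\alpha\|<1$ for infinitely many $k$. Part b) follows from Petersen's theorem [18]: for irrational $\alpha$, the series
$$\sum_{k\ne0}\frac{\sin^2\pi k\beta}{k^2\sin^2\pi k\alpha}$$
converges if and only if $\beta\in\mathbb Z+\alpha\mathbb Z$. ∎

### 4.4 Seasonal harmonics

The weights $\tilde e_k(t)=e^{2\pi ikt}\mathbf 1_{[0,1]}(t)$ give the Fourier coefficients of the last period of the signal. For them the leading constant of the error can be found.

**Theorem 4.4.** *Let $d=1$ and let $\alpha$ be irrational. Then, uniformly in $k\ge1$,*
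$$V(\tilde e_k)=\frac{\alpha^2P+Q/\alpha}{4\pi^2\|k\alpha\|^2}\Big(1+O\big(\|k\alpha\|^{2/3}\big)\Big).\tag{12}$$
*Consequently,*
$$\frac{4\pi^2}{\alpha^2P+Q/\alpha}\,\limsup_{k\to\infty}\frac{V(\tilde e_k)}{k^2}=\Big(\limsup_{k\to\infty}\frac1{k\|k\alpha\|}\Big)^2\ge5.$$
*The value $5$ is attained exactly when the partial quotients of $\alpha$ are eventually equal to $1$, as for the golden ratio.*

*Proof.* Given in the Appendix.

## Appendix

***Proof of Lemma 2.1.***

We may assume $\|b\|_{T,\infty}=1$, so that $|Z_Tb|_T\le1$ in the unit disc. Put $r=e^{-\varepsilon T}$ and $v_\varepsilon=e^{-\varepsilon t}\nabla_T^db$. The function $U=Z_Tv_\varepsilon$ is given by
$$U(z)(u)=e^{-\varepsilon u}(1-rz)^dZ_Tb(rz)(u).$$
It is analytic in $|z|<1/r$, and this disc contains the closed disc $|1-z|\le1-r$. Expand $U$ at $z=1$:
$$U(z)=\sum_{l<d}(1-z)^lU_l+(1-z)^dG_\varepsilon(z).$$

If $|1-z|\ge1-r$, then $|1-rz|\le2|1-z|$, and so $|U(z)|_T\le2^d|1-z|^d$. Cauchy's inequalities on the circle $|1-z|=1-r$ give $|U_l|_T\le2^d(1-r)^{d-l}$. It follows that $|G_\varepsilon(z)|_T\le2^d(d+1)$ for $|1-z|\ge1-r$. By the maximum principle, this bound holds throughout $|z|<1/r$. Since $U_l\to0$ and $Z_Tb$ has radial limits almost everywhere, $G_\varepsilon\to Z_Tb$ almost everywhere on the unit circle.

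Write $G_\varepsilon=Z_Tg_\varepsilon$, where $g_\varepsilon\in L_2^+$ decays exponentially, and regard each $U_l$ as a function supported in $[0,T]$. Then
$$\langle v_\varepsilon,\xi\rangle=\sum_{l<d}\langle U_l,\nabla_T^l\xi\rangle+\langle g_\varepsilon,\nabla_T^d\xi\rangle .$$
The sum tends to zero. By (3) and dominated convergence, the last term is Cauchy in mean square, and its variance tends to $\int(FZ_Tb,Z_Tb)\,d\sigma\le P$. ∎

***Proof of Theorem 2.1.***

Let $a=\nabla_1^db+\nabla_\alpha^dc$ be a representation of finite cost, and let $h=\nabla_\alpha^dc$. Then
$$\langle e^{-\varepsilon t}a,\xi\rangle-\langle e^{-\varepsilon t}h,\zeta\rangle=\langle e^{-\varepsilon t}\nabla_1^db,\xi\rangle-\langle e^{-\varepsilon t}\nabla_\alpha^dc,\eta\rangle .$$
The first term on the left tends to $A\xi$, and the two terms on the right are uncorrelated. Lemma 2.1 shows that (4) exists and that its error is at most the cost. This proves the inequality $\le$ in (5).

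The pairs $(b,c)\in L_2^+\times L_2^+$ of cost at most $\lambda$ form a bounded, closed and convex set, which is therefore weakly compact. Thus a finite infimum in (5) is attained. The image $\mathcal C_\lambda$ of this set under $(b,c)\mapsto\nabla_1^db+\nabla_\alpha^dc$ is weakly compact, convex and balanced.

Let $\lambda>0$ be smaller than the right-hand side of (5). Then $a\notin\mathcal C_\lambda$, so some $W\in L_2(\mathbb R)$ satisfies $|\langle a,W\rangle|>\sup_{v\in\mathcal C_\lambda}|\langle v,W\rangle|$. As $\mathcal C_\lambda$ is bounded, we may take $W$ continuous with compact support. Put $T_1=1$, $T_2=\alpha$ and
$$s_i=\sup\{|\langle b,\nabla_{T_i}^dW\rangle|:\ b\in L_2^+,\ \|b\|_{T_i,\infty}\le1\}.$$
The separation inequality becomes
$$|\langle a,W\rangle|^2>\lambda\,(s_1^2/P+s_2^2/Q).\tag{13}$$

We claim that
$$\inf_{y\in L_2^+}\|\nabla_{T_i}^dW+y\|_{T_i,1}\le s_i.\tag{14}$$
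By the Hahn–Banach theorem, there is a linear functional on $L_2(\mathbb R)$ that is bounded by $\|\cdot\|_{T_i,1}$, vanishes on $L_2^+$, and equals this infimum at $\nabla_{T_i}^dW$. It is $L_2$-continuous, so it has the form $\langle b,\cdot\rangle$. Vanishing on $L_2^+$ means that $b\in L_2^+$.

The involution $v(t)\mapsto\overline{v(-t)}$ preserves $|\hat v|$ and hence $\|v\|_{T_i,1}$. Therefore $|\int(Z_{T_i}b,Y)\,d\sigma|\le\int|Y|_{T_i}\,d\sigma$ for every square integrable $Y$. This gives $\|b\|_{T_i,\infty}\le1$ and proves (14).

Choose $n_i>s_i$ so that (13) remains true with $n_i$ in place of $s_i$. By (14) and density, there are continuous $y_i$ with compact support in $(0,\infty)$ such that $\|\nabla_{T_i}^dW+y_i\|_{T_i,1}<n_i$. Lemma 1.1 gives continuous $W_i$ that equal $W$ on $(-\infty,0]$ and satisfy $\nabla_{T_i}^dW_i=\nabla_{T_i}^dW+y_i$. Since $\langle a,W_1\rangle=\langle a,W\rangle$, Lemma 2.2 yields $V(a)>\lambda$. ∎

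***Proof of Theorem 3.1.***

Put
$$\rho(\nu)=\max(\|\nu\|,\|\alpha\nu\|),\qquad\Gamma(\mu)=\int_{\rho\le\mu}|\hat a|^2d\nu,\qquad S=\sup_{\mu>0}\mu^{-2d-1}\Gamma(\mu).$$
Clearly $V_{\mathbb R}(a)\le V(a)$. We prove that $S\le CV_{\mathbb R}(a)$, that filter (6) has error at most $CS$, and that $S\asymp\|a\|_2^2+R_\alpha(a)$.

*1) The lower bound.* Fix $\mu$ with $\Gamma(\mu)>0$ and define $W$ by $\hat W=\overline{\hat a}\,\mathbf 1_{\{\rho\le\mu\}}$. Then $\langle a,W\rangle=\|W\|_2^2=\Gamma(\mu)$. For $T\in\{1,\alpha\}$, formula (1) shows that $Z_TW$ vanishes outside an arc of measure at most $2\mu$, on which $|1-z|\le2\pi\mu$. By the Cauchy–Schwarz inequality,
$$\|\nabla_T^dW\|_{T,1}^2\le2\mu(2\pi\mu)^{2d}\,\Gamma(\mu).$$
Approximate $W$ in $L_2$ by continuous functions with compact support, and apply Lemma 2.2 with $W_1=W_2$ and $I=\mathbb R$. In the limit we obtain
$$V_{\mathbb R}(a)\ge\frac{PQ}{P+Q}\cdot\frac{\Gamma(\mu)}{2(2\pi)^{2d}\mu^{2d+1}}.$$
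Hence $S\le CV_{\mathbb R}(a)$.

*2) Bounds for the polynomials.* Let $|z|=1$, $y=2^n|1-z|$ and $\kappa(y)=\min(y,1/y)$. Summing two geometric series gives
$$\sum_{n\ge0}\kappa(2^n|1-z|)\le4.\tag{15}$$
The definition of $M_n$ and the identity $M_{n+1}=M_n\cdot(1+z^{2^n})/2$ imply
$$|M_{n+1}|\le|M_n|\le\min(1,2/y),\qquad|1-M_n|\le y/2,\qquad|1-M_{n+1}|\le y.$$
The polynomial $\Pi$ is divisible by $x^{d+1}$, and $1-\Pi$ is divisible by $(1-x)^{d+1}$. Hence
$$|\phi_n|+|\phi_{n+1}|\le C|M_n|^{d+1},\qquad|\phi_n-\phi_{n+1}|\le Cy^{d+1}.\tag{16}$$
In particular, $|\phi_n-\phi_{n+1}|\le C\kappa(y)$, so (6) converges boundedly. The function $\psi_n=(\phi_n-\phi_{n+1})/(1-z)^d$ is a polynomial, and
$$|\psi_n|\le C\,2^{nd}\kappa(y)\,|M_n|^{d+1}.\tag{17}$$
For $y\ge1$ this follows from the first inequality in (16). For $y\le1$ it follows from the second, since then $|M_n|\ge1/2$.

*3) The upper bound.* Suppose that $S<\infty$, and put $u_n=M_n(B_1)^{d+1}M_n(B_\alpha)^{d+1}a$. Since $|1-e^{2\pi ix}|\ge4\|x\|$, we have $|\hat u_n|\le|\hat a|\min(1,2^{-n}/\rho)^{d+1}$. Splitting the line according to the size of $\rho$, we get
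$$\|u_n\|_2^2\le\Gamma(2^{-n})+\sum_{j\ge1}2^{-(j-1)(2d+2)}\Gamma(2^{j-n})\le CS\,2^{-n(2d+1)}.$$
The support of $u_n$ lies in $[0,L+(d+1)(1+\alpha)2^n]$. By (2),
$$\|u_n\|_{1,\infty}+\|u_n\|_{\alpha,\infty}\le C\sqrt S\,2^{-nd}.\tag{18}$$

Define functions in $L_2^+$ by
$$b_n=\psi_n(B_1)\phi_n(B_\alpha)a,\qquad c_n=\psi_n(B_\alpha)\phi_{n+1}(B_1)a .$$
By (16) and (17),
$$|\hat b_n(\nu)|\le C\,2^{nd}\kappa\big(2^n|1-e^{-2\pi i\nu}|\big)\,|\hat u_n(\nu)|.$$
The factor in front of $|\hat u_n(\nu)|$ has period $1$ in $\nu$. Therefore (1) and (18) give
$$|Z_1b_n(z)|_1\le C\sqrt S\,\kappa(2^n|1-z|).$$
The same argument, with period $1/\alpha$, gives this bound for $|Z_\alpha c_n(z)|_\alpha$. By (15) and dominated convergence, the series $b=\sum b_n$ and $c=\sum c_n$ converge in $L_2^+$, and
$$\|b\|_{1,\infty}+\|c\|_{\alpha,\infty}\le C\sqrt S.$$

Since $\phi_0=1$, telescoping gives
$$\sum_{n<N}\big(\nabla_1^db_n+\nabla_\alpha^dc_n\big)=a-\phi_N(B_1)\phi_N(B_\alpha)a.$$
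By (16), the last term has $L_2$ norm at most $C\|u_N\|_2\to0$. Thus $a=\nabla_1^db+\nabla_\alpha^dc$, and $\nabla_\alpha^dc=\mathsf H(B_1,B_\alpha)a$. By Theorem 2.1, the corresponding estimate has error at most $CS$.

*4) Passage to sums.* Put
$$J(\mu)=\sum_{k\in K(\mu)}\int_{-\mu}^\mu|\hat a(k+s)|^2ds.$$
If $\rho(\nu)\le\mu$, then $\nu=k+s$ with $|s|\le\mu$ and $\|k\alpha\|\le(1+\alpha)\mu$. Conversely, if $k\in K(\mu)$ and $|s|\le\mu$, then $\rho(k+s)\le(1+\alpha)\mu$. Hence, for $\mu\le1/2$,
$$\Gamma(\mu)\le J((1+\alpha)\mu),\qquad J(\mu)\le\Gamma((1+\alpha)\mu).$$
Since also $\Gamma(\mu)\le\Gamma(1/2)=\|a\|_2^2$ for all $\mu$, we obtain
$$S\asymp\|a\|_2^2+\sup_{0<\mu\le1/2}\mu^{-2d-1}J(\mu).\tag{19}$$

Applying (1) and (2) to $t^da(t)$ gives $\sum_k|\hat a^{(d)}(k+s)|^2\le C\|a\|_2^2$ for all $s$. So the $\ell_2$-valued function $s\mapsto(\hat a(k+s))_k$ differs from its Taylor polynomial of degree $d-1$ by at most $C|s|^d\|a\|_2$. By scaling and the equivalence of norms on polynomials of degree less than $d$,
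$$\int_{-\mu}^\mu\Big|\sum_{j<d}w_j\frac{s^j}{j!}\Big|^2ds\asymp\sum_{j<d}|w_j|^2\mu^{2j+1}.$$
Consequently,
$$\|a\|_2^2+\mu^{-2d-1}J(\mu)\asymp\|a\|_2^2+\sum_{j<d}\mu^{2j-2d}\sum_{k\in K(\mu)}|\hat a^{(j)}(k)|^2 .$$
Together with (19), this completes the proof. ∎

***Proof of Theorem 4.2.***

We have $\|a_\beta\|_2\le1$ and $\hat a_\beta(0)=0$. For $k\ne0$,
$$|\hat a_\beta(k)|=\frac{|\sin\pi k\beta|}{\pi|k|}\asymp\frac{\|k\beta\|}{|k|}.$$
Put $\theta_n=q_n\alpha-p_n$. Recall [11] that
$$\frac1{2q_{n+1}}<|\theta_n|<\frac1{q_{n+1}},\qquad\|k\alpha\|\ge|\theta_n|\quad(0<k<q_{n+1}).\tag{20}$$
Taking $\mu=\|q_n\alpha\|$ in (7) and keeping only $k=q_n$ gives $\Lambda^2\le CR_\alpha(a_\beta)$.

For the converse bound it suffices to consider $\mu\le1/4$ and positive $k$. Choose $n$ with $1/q_{n+1}<4\mu\le1/q_n$. We split the sum of $\|k\beta\|^2/k^2$ over positive $k\in K(\mu)$ at $q_{n+1}/2$.

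Let $k\le q_{n+1}/2$ and $k\alpha=l+\theta$, with $l\in\mathbb Z$ and $|\theta|\le\mu$. The integer $kp_n-lq_n=q_n\theta-k\theta_n$ has modulus less than $1$, so it vanishes. Thus $k=jq_n$ and $\theta=j\theta_n$ for an integer $j$ with $1\le j\le2\mu q_{n+1}$. Each such term is at most $\|q_n\beta\|^2/q_n^2\le\Lambda^2/q_{n+1}^2$. These terms contribute at most $2\mu\Lambda^2/q_{n+1}\le8\mu^2\Lambda^2$.

By (20), any $q_{n+1}$ consecutive integers contain at most $1+4\mu q_{n+1}\le8\mu q_{n+1}$ elements of $K(\mu)$. The terms with $k>q_{n+1}/2$ therefore contribute at most
$$8\mu q_{n+1}\sum_{j\ge0}\frac1{(j+1/2)^2q_{n+1}^2}\le16\pi^2\mu^2 .$$
Hence $R_\alpha(a_\beta)\le C(1+\Lambda^2)$, and (8) gives the stated equivalence.

If $\alpha$ is badly approximable, the ratios $q_{n+1}/q_n$ are bounded. Otherwise, for each $M$ the set $\{\beta:\Lambda\le M\}$ has measure at most $\inf_n2Mq_n/q_{n+1}=0$. ∎

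***Proof of Theorem 4.4.***

Put $\delta=\|k\alpha\|$, $\theta=e^{-2\pi ik\alpha}$ and $s=2\pi i(\nu-k)$. The equation $\tilde e_k=\nabla_1b+\nabla_\alpha c$ reads
$$\frac{1-e^{-s}}s=(1-e^{-s})\,\hat b+(1-\theta e^{-\alpha s})\,\hat c.\tag{21}$$
By (1), any solution of finite cost satisfies
$$\Big|\frac{1-e^{-s}}s\Big|\le|1-e^{-s}|\,\|b\|_{1,\infty}+|1-\theta e^{-\alpha s}|\,\sqrt\alpha\,\|c\|_{\alpha,\infty}$$
for almost all $\nu$, and hence for all $\nu$ by continuity.

At $\nu=k$ this gives $\|c\|_{\alpha,\infty}\ge1/(2\pi\delta\sqrt\alpha)$. Suppose $\delta<\alpha$, and let $l$ be the integer nearest to $k\alpha$. At $\nu=l/\alpha$ we have $\theta e^{-\alpha s}=1$, $|s|=2\pi\delta/\alpha$ and $e^{-s}\ne1$. Therefore $\|b\|_{1,\infty}\ge\alpha/(2\pi\delta)$. By (5), the lower bound in (12) holds for $\delta<\alpha$. For $\delta\ge\alpha$ it is absorbed by the remainder term.

For the upper bound, let $0<\lambda\le1$ and $w(t)=\lambda e^{(2\pi ik-\lambda)t}\mathbf 1_{\{t\ge0\}}$. Then $\hat w=\lambda/(\lambda+s)$, and summing a geometric series gives
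$$\|w\|_{T,\infty}^2=\frac\lambda2\coth\frac{\lambda T}2=\frac{1+O(\lambda^2)}T.$$
The formulas
$$\hat b=\hat w\Big(\frac1\lambda-\frac{\theta(1-e^{-\alpha s})}{(1-\theta)s}\Big),\qquad\hat c=\hat w\,\frac{1-e^{-s}}{(1-\theta)s}$$
define $b,c\in L_2^+$, and substitution verifies (21). Since the norms are monotone in the modulus of the Fourier transform, (5) gives
$$V(\tilde e_k)\le\big(1+O(\lambda^2)\big)\bigg[P\Big(\frac\alpha{|1-\theta|}+\frac1\lambda\Big)^2+\frac Q{\alpha|1-\theta|^2}\bigg].$$
Here $|1-\theta|=2\sin\pi\delta$. The choice $\lambda=\delta^{1/3}$ proves (12).

Along any sequence $k\to\infty$ on which $\delta$ stays away from zero, both $V(\tilde e_k)/k^2$ and $1/(k\delta)$ tend to zero. So (12) gives the identity for the upper limits. The remaining assertions are the theorem of Hurwitz and Markov [4]: for irrational $\alpha$ one has $\limsup_k1/(k\|k\alpha\|)\ge\sqrt5$, with equality exactly when the partial quotients are eventually equal to $1$. ∎
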